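# Iterated Logarithm and Minimax Rates for Wavelet Estimators in Semiparametric Regression Models with NA Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the model
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n,$$
where $X_i$ is a smooth trend plus i.i.d. noise, the nonrandom points $t_i$ and $u_i$ have gaps $O(1/n)$, and the errors are negatively associated (NA) with bounded moments of order $p\in(2,4]$. Let $g$ and the positive function $h$ have Hölder smoothness $s$ and $r$, and put $\theta=1-2/p$. For $s>1/4$, the ordinary, weighted and feasible weighted wavelet estimators of $\beta$ obey an exact law of the iterated logarithm, provided that the $u_i$ do not depend on $n$, or are ordered like the $t_i$ with $h$ of bounded variation. Clipped wavelet estimators tuned to $s,r,p$ have the uniform strong rate $(\log n/n)^{s/(2s+1)}$ for $g$ and, for ordered designs,
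$$(\log n/n)^{r\theta/(r+\theta)}+n^{-2s/(2s+1)}$$
for $h$. Both rates are minimax on the equispaced design. In particular, for sufficiently rough $g$, variance estimation is polynomially harder under NA errors than under independent errors. For unordered designs we lose at most a factor $\log n$ in the second term, and show that a logarithmic loss can be unavoidable.

**Keywords** Semiparametric regression model, Wavelet estimate, Negative association, Law of the iterated logarithm, Variance function, Minimax rate

**2020 MR Subject Classification** 62G08, 62G20, 60F15

## 1 Introduction

This paper concerns the partially linear model with unequal variances
$$y_i=X_i^{\mathrm T}\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=h(u_i),\qquad 1\le i\le n.\tag{1.1}$$
The unknowns are $\beta\in\mathbb R^d$ and the functions $g,h$ on $[0,1]$. The points $t_i,u_i\in[0,1]$ are nonrandom and may depend on $n$. As in Speckman [1], the covariates have the form
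$$X_i=f(t_i)+\eta_i,\tag{1.2}$$
with $f$ unknown and $\eta_1,\eta_2,\dots$ i.i.d. and centered. The errors $e_1,e_2,\dots$ are standardized, independent of the $\eta_i$, and dependent among themselves in the following sense.

**Definition 1.1** (see [2]) A family of random variables is negatively associated (NA) if $\operatorname{Cov}(F,G)\le0$ whenever $F$ and $G$ are square integrable, coordinatewise increasing functions of two disjoint finite subfamilies.

For independent errors much is known. Gao [3] proved a law of the iterated logarithm (LIL) for least squares in a partly linear model with i.i.d. errors, and Stone [4] found the optimal uniform rate for a regression function. For a mean of smoothness $s$ and a variance function of smoothness $r$, Hall and Carroll [5] obtained the pointwise rate $n^{-r/(2r+1)}+n^{-2s/(2s+1)}$ and claimed that it is optimal. Wang, Brown, Cai and Levine [6] disproved this claim: with four moments and an equispaced design, the minimax rate is $n^{-r/(2r+1)}+n^{-2s}$. Random designs are treated in [7, 8].

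For NA errors and fixed covariates, Baek and Liang [9] studied consistency and asymptotic normality in (1.1), and Hu et al. [10] proved strong consistency of wavelet estimators. See [11] for recent consistency results under mixing. The closest work is that of Hu and Wu [12] on (1.1)–(1.2). They state the strong rate $O(n^{-1/3}\log n)$ for wavelet estimators of $\beta$, $g$ and $h$, assuming Sobolev smoothness above $3/2$ and more than three error moments (four for $h$).

We improve all three rates by a power of $n$, using modified versions of their estimators. Our results allow any positive Hölder smoothness and any moment order above two, and need neither stationarity nor decay of the covariances. For $\beta$ we find the exact almost sure constant when $s>1/4$, under a mild condition on the sequence $h(u_i)$. For $g$ and $h$ we prove matching lower bounds on the equispaced design.

The result for $h$ differs from the independent theory. The Hall–Carroll term $n^{-2s/(2s+1)}$, which can be improved for independent errors, is exactly optimal for NA errors. To our knowledge the minimax rate under NA errors had not been determined, even without the linear part.

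Section 2 defines the estimators and lists the assumptions. The theorems are stated in Section 3 and proved in Section 4.

## 2 Wavelet Estimators

Fix $s,r>0$, $2<p\le4$ and $K\ge4$, and put $\gamma=\min(s,1)$ and $\theta=1-2/p$. Let $E_m(t,x)$ be the projection kernel at level $m$ of a multiresolution analysis on $[0,1]$. Let $\{A_i\}$ and $\{B_i\}$ be partitions of $[0,1]$ into intervals, with $t_i\in A_i$ and $u_i\in B_i$. We use integrated kernel weights as in [13, 12].

We begin with $\beta$. Choose $2^{m_0}\asymp n^b$ and set
$$S_{ij}=\int_{(j-1)/n}^{j/n}E_{m_0}(i/n,x)\,dx,\qquad \widetilde X=(I-S)X,\qquad \widetilde Y=(I-S)Y,$$
where $X$ has rows $X_i^{\mathrm T}$ and $Y=(y_i)$. For a diagonal matrix $\Omega$, define
$$\beta_n(\Omega)=(\widetilde X^{\mathrm T}\Omega\widetilde X)^{-1}\widetilde X^{\mathrm T}\Omega\widetilde Y,\qquad \widehat\beta_n=\beta_n(I).\tag{2.1}$$
An estimator is set to zero if an inverse in its definition does not exist. On the equispaced design, $\widehat\beta_n$ is the estimator of [12] with a boundary-corrected kernel.

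For $g$ and $h$ we clip the residuals, a standard device for heavy tails (see, e.g., [14]). Write $[x]_\tau=\max(-\tau,\min(x,\tau))$ and
$$\widehat z_i(\kappa,q)=\mathbf 1\{|X_i|^2\le\kappa\}\,[y_i-X_i^{\mathrm T}\widehat\beta_n]_{\kappa^{1/q}}.\tag{2.2}$$
Choose
$$2^{m_1}\asymp(n/\log n)^{1/(2s+1)},\qquad 2^{m_2}\asymp(n/\log n)^{\theta/(r+\theta)},\qquad \kappa_j=n2^{-m_j}/\log n.$$
The estimator of $g$ is
$$\widehat g_n(t)=\sum_{i=1}^n\widehat z_i(\kappa_1,2)\int_{A_i}E_{m_1}(t,x)\,dx.\tag{2.3}$$

For $2^j\le n$, cut $\{1,\dots,n\}$ into consecutive blocks of $2^j$ indices, merging an incomplete last block with its predecessor. Let $P_j$ replace each coordinate of a vector by its block average. Thus $P_j$ is symmetric and doubly stochastic, $P_0=I$, and the $D_j=P_j-P_{j+1}$ are discrete Haar details. Products of vectors are taken coordinatewise. With
$$\widehat z=(\widehat z_i(\kappa_2,p))_{i\le n},\qquad 2^J\asymp\min\{n^{2s/(2s+1)},\ \kappa_2^{1/2}\log n\},$$
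we define two estimators of $h$:
$$\widehat h_n(u)=\sum_{i=1}^n\big(P_J\{(\widehat z-P_J\widehat z)^2\}\big)_i\int_{B_i}E_{m_2}(u,x)\,dx,\tag{2.4}$$
$$\check h_n(u)=\sum_{i=1}^n\ \sum_{j,l\ge0,\ j+l<2J}(D_j\widehat z)_i(D_l\widehat z)_i\int_{B_i}E_{m_2}(u,x)\,dx.\tag{2.5}$$
The first smooths the sample variances of the blocks. The second is meant for designs in which neighbours in $t$ need not be neighbours in $u$. Its triangular index set is analogous to the hyperbolic truncation used for higher order influence functions in [15].

Finally, let $M=\lceil e^{\sqrt{\log n}}\rceil$, $u_i^*=\lceil Mu_i\rceil/M$, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\widehat\Sigma=\operatorname{diag}(\check h_n(u_i^*))$. The weighted and feasible weighted estimators are
$$\widetilde\beta_n=\beta_n(\Sigma^{-1}),\qquad \overline\beta_n=\beta_n(\widehat\Sigma^{-1}).\tag{2.6}$$

Let $\mathcal H^s(K)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell=\lceil s\rceil-1$ are bounded by $K$, the last being Hölder of order $s-\ell$ with constant $K$. Our assumptions are as follows.

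(A$_1$) The $e_i$ are NA, with $Ee_i=0$, $Ee_i^2=1$ and $E|e_i|^p\le K$. The $\eta_i$ are i.i.d. and independent of $\{e_i\}$, with mean zero and a finite positive definite covariance matrix $V$.

(A$_2$) $g\in\mathcal H^s(K)$, the coordinates of $f$ lie in $\mathcal H^\gamma(K)$, $h\in\mathcal H^r(K)$, and $h\ge1/K$.

(A$_3$) $t_1\le\dots\le t_n$, and all $A_i,B_i$ have length at most $K/n$.

(A$_4$) For some constant $C$,
$$|E_m(t,x)|\le C2^m\mathbf 1\{|t-x|\le C2^{-m}\},\qquad |E_m(t,x)-E_m(t',x)|\le C4^m|t-t'|,$$
and $\int_0^1E_m(t,x)x^j\,dx=t^j$ for all integers $0\le j<\max(s,r)$.

(A$_5$) $0<b<1$ and $2b\gamma>\min\{1/2,\ 2s/(2s+1)\}$.

The interval wavelets of [16] of sufficiently high order satisfy (A$_4$). Condition (A$_5$) can be met for every $s>0$. We call the design *ordered* if also $u_1\le\dots\le u_n$.

## 3 Statements of the Results

Write $\|\cdot\|_\infty$ for the supremum norm, and put
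$$\delta_n=n^{-1/2}\log^2n+n^{-2b\gamma},\quad \varphi_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+1}},\quad \rho_n=\Big(\frac{\log n}n\Big)^{\frac{r\theta}{r+\theta}},\quad \chi_n=n^{-\frac{2s}{2s+1}}.$$

**Theorem 3.1** *Under* (A$_1$)–(A$_5$), $\widehat\beta_n-\beta=O(\delta_n)$ *a.s. Suppose also that $b\gamma>1/4$, and that either*

(i) *$u_i$ does not depend on $n$, or*

(ii) *the design is ordered and $h$ has bounded variation.*

*Then, with $v_n=n^{-1}\sum_{i\le n}\sigma_i^2$, for every $a\in\mathbb R^d$,*
$$\limsup_{n\to\infty}\Big(\frac n{2v_n\log\log n}\Big)^{1/2}a^{\mathrm T}(\widehat\beta_n-\beta)=(a^{\mathrm T}V^{-1}a)^{1/2}\quad a.s.\tag{3.1}$$

**Theorem 3.2** *Under* (A$_1$)–(A$_5$), $\|\widehat g_n-g\|_\infty=O(\varphi_n)$ *a.s.*

**Theorem 3.3** *Under* (A$_1$)–(A$_5$),
$$\|\check h_n-h\|_\infty=O(\rho_n+\chi_n\log n)\quad a.s.$$
*If the design is ordered, then*
$$\|\widehat h_n-h\|_\infty=O(\rho_n+\chi_n)\quad a.s.$$

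**Theorem 3.4** *Theorem 3.1 holds for $\widetilde\beta_n$ and for $\overline\beta_n$, with $v_n$ replaced by the harmonic mean $(n^{-1}\sum_{i\le n}\sigma_i^{-2})^{-1}$. Theorems 3.2 and 3.3 remain true if either estimator replaces $\widehat\beta_n$ in* (2.2).

For the lower bounds, fix the law of $\eta_1$. Let $\mathcal P$ consist of all choices of $\beta,f,g,h$ and the error law that satisfy (A$_1$)–(A$_2$). We call $\epsilon_n$ a *lower rate* for a parameter $\Psi$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P}P(\|T_n-\Psi\|_\infty\ge c\epsilon_n)>0,$$
where the infimum is over all estimators. It is the *minimax rate* if, in addition, some estimator has error $O_P(\epsilon_n)$ uniformly over $\mathcal P$.

**Theorem 3.5** *Let $t_i=u_i=i/n$. The minimax rate is $\varphi_n$ for $g$ and $\rho_n+\chi_n$ for $h$. For $s\le1/2$, $\chi_n$ is a lower rate for $h$ even if it is known that $\beta=0$, $h$ is constant and $|e_i|\le2$.*

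**Theorem 3.6** *Let $t_i=i/n$.*

(i) *If $s<1/4$, $d=1$ and $\eta_1\sim N(0,1)$, then $n^{-2s}/\log n$ is a lower rate for $\beta$.*

(ii) *If $s<1/2$, there are points $u_i$ satisfying* (A$_3$) *for which $\chi_n(\log n)^{2s/(2s+1)}$ is a lower rate for $h$, even with Gaussian errors.*

**Remark 3.1** By Sobolev embedding, the smoothness assumed in [12] gives $s=r>1$. Their resolution $b=1/3$ then satisfies (A$_5$) and $b\gamma>1/4$. Their variance estimator uses the same intervals for $u_i$ as for $t_i$, which corresponds to an ordered design. In that setting, $n^{-1/3}\log n$ is replaced by

- the exact order $(\log\log n/n)^{1/2}$ for $\beta$, with any $p>2$;
- $(\log n/n)^{s/(2s+1)}$ for $g$, with any $p>2$;
- $(\log n/n)^{r/(2r+1)}$ for $h$, with $p=4$.

Among Theorems 3.1–3.4, the lower bound on $h$ is used only for (3.1) and Theorem 3.4.

**Remark 3.2** The last assertion of Theorem 3.5 concerns constant $h$, so it applies to pointwise loss as well. For $p=4$ and $s<r/(2r+2)$, the rate $\chi_n$ is polynomially slower than the rate $n^{-r/(2r+1)}+n^{-2s}$ attained in [6] with independent errors.

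**Remark 3.3** One can choose $b<1$ with $b\gamma>1/4$ exactly when $s>1/4$, and Theorem 3.6(i) shows that this threshold cannot be lowered. We do not settle the case $s=1/4$. When $2s/(2s+1)<r\theta/(r+\theta)$, Theorem 3.6(ii) shows that the rate for ordered designs does not extend to all designs. A factor $(\log n)^{1/(2s+1)}$ then remains between our upper and lower bounds for the worst design. Our estimators are not adaptive to $s,r,p$.

## 4 Proofs of Theorems

The letters $C,c$ denote positive constants that may change from line to line. In the upper bounds they are uniform over $\mathcal P$. We take $n$ large, and write $\varepsilon_i=\sigma_ie_i$. An inequality holds *with high probability* (w.h.p.) if, for each $A>0$, it holds with probability at least $1-n^{-A}$ for a suitable constant $C=C(A)$. Polynomially many such events may be intersected.

We use these facts from [2]:

- Increasing functions of disjoint subfamilies of an NA family are NA, and so are decreasing functions.
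- A union of independent NA families is NA.
- A Gaussian vector with nonpositive off-diagonal covariances is NA.

Also, suppose that the $\xi_i$ are NA, the $\zeta_i$ are independent and independent of $\{\xi_i\}$, and each $F_i(x,\zeta)$ is increasing in $x$. Then the $F_i(\xi_i,\zeta_i)$ are NA. Indeed, given $\{\zeta_i\}$, the covariance in Definition 1.1 is nonpositive, and the two conditional means are independent.

**Lemma 4.1** *Let $\xi_1,\dots,\xi_n$ be NA and $x>0$.*

(I) *If $E\xi_i=0$ and $|\xi_i|\le\tau$, then for real $a_i$, with probability at least $1-4e^{-x}$,*
$$\Big|\sum a_i\xi_i\Big|\le C\Big(x\sum a_i^2E\xi_i^2\Big)^{1/2}+Cx\tau\max|a_i|.$$

(II) *If $0\le\xi_i\le\tau$, then $P(\sum\xi_i>2\sum E\xi_i+\tau x)\le e^{-x}$.*

**Proof** For coefficients of one sign, NA gives $E\exp(\sum a_i\xi_i)\le\prod E\exp(a_i\xi_i)$. So the usual proof of Bernstein's inequality applies separately to the positive and the negative $a_i$, which gives (I). For (II), take $a_i=1/\tau$ and use $e^y\le1+2y$ on $[0,1]$. ∎

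The next lemma is an NA version of Nemirovski's inequality; see [17] for the independent case.

**Lemma 4.2** *Let the $\xi_i$ be centered and NA with $E\xi_i^2\le1$, and let $|a_{li}|\le c_i$ for $1\le l\le L$. Then*
$$E\max_{l\le L}\Big|\sum_ia_{li}\xi_i\Big|^2\le C\log(2L)\sum_ic_i^2.$$

**Proof** Assume $c_i>0$ and $\sum c_i^2=1$, and let $\tau=(\log 2L)^{-1/2}$. Write
$$c_i\xi_i=[c_i\xi_i]_\tau+R_i^+-R_i^-,\qquad R_i^\pm=(\pm c_i\xi_i-\tau)_+,$$
and center the three parts. Apply Lemma 4.1(I) with coefficients $a_{li}/c_i$, take a union bound and integrate the tail. This shows that the clipped parts contribute at most $C\sqrt{\log2L}$ to the $L^2$ norm of the maximum.

For every $l$, the other parts are bounded by $\sum_i(R_i^\pm+ER_i^\pm)$. We have $\sum ER_i^\pm\le1/\tau$, and NA gives $\operatorname{Var}(\sum R_i^\pm)\le1$. ∎

**Lemma 4.3** *Assume* (A$_1$)–(A$_5$). *Let $\mathcal O_n$ be a nonrandom set of at most $n$ matrices $\Omega=\operatorname{diag}(\omega_i)$ with $|\omega_i|\le C$. Put $U_n(\Omega)=\widetilde X^{\mathrm T}\Omega(\widetilde Y-\widetilde X\beta)$. Then a.s., uniformly over $\mathcal O_n$,*
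$$U_n(\Omega)=\sum_{i=1}^n\omega_i\sigma_i\eta_ie_i+O(n^{1/2-c}+n^{1-2b\gamma})=O(n\delta_n),\tag{4.1}$$
$$\widetilde X^{\mathrm T}\Omega\widetilde X=V\operatorname{tr}\Omega+o(n).\tag{4.2}$$

**Proof** In matrix products, $g$ stands for $(g(t_i))$, and $f,\eta$ for one coordinate of $(f(t_i)),(\eta_i)$. Let $k=n^{1-b}$. The rows of $S$ sum to one, and
$$|S_{ij}|\le Ck^{-1}\mathbf 1\{|i-j|\le Ck\}.$$
Write $Q=(I-S)^{\mathrm T}\Omega(I-S)=\Omega+R$. The entries of $R$ obey a bound of the same form. Since $|t_i-t_j|\le2K|i-j|/n$, the entries of $(I-S)f$, $(I-S)g$, $Qf$ and $Qg$ are $O(n^{-b\gamma})$. A coordinate of $U_n(\Omega)$ equals
$$\eta^{\mathrm T}\Omega\varepsilon+\eta^{\mathrm T}R\varepsilon+\eta^{\mathrm T}Qg+f^{\mathrm T}Q\varepsilon+f^{\mathrm T}Qg,$$
and the last term is $O(n^{1-2b\gamma})$.

Let $T$ be a power of two. Below, maxima are over $T/2<n\le T$ and $\Omega\in\mathcal O_n$, with vectors padded by zeros. Lemma 4.2 gives
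$$E\max|\eta^{\mathrm T}Qg|^2+E\max|f^{\mathrm T}Q\varepsilon|^2\le CT^{1-2b\gamma}\log T,$$
$$E\max|(R\varepsilon)_i|^2+E\max|(S\eta)_i|^2\le CT^{b-1}\log T\qquad(i\le T).$$
Now condition on $\{e_i\}$ and apply Lemma 4.2 to $\eta$, first with $c_i=\max|(R\varepsilon)_i|$ and then with $c_i=C|e_i|$. Taking expectations yields
$$E\max|\eta^{\mathrm T}R\varepsilon|^2\le CT^b\log^2T,\qquad E\max|\eta^{\mathrm T}\Omega\varepsilon|^2\le CT\log T.$$
If $EZ_T^2\le a_T^2$, then $Z_T=O(a_T\log T)$ a.s. along powers of two, by Markov's inequality and the Borel–Cantelli lemma. This proves (4.1). It also gives $|S\eta|^2=O(n^b\log^3n)=o(n)$ a.s.

By the Cauchy–Schwarz inequality, it follows that $\widetilde X^{\mathrm T}\Omega\widetilde X=\sum\omega_i\eta_i\eta_i^{\mathrm T}+o(n)$. Split $\eta_i\eta_i^{\mathrm T}$ according to whether $|\eta_i|\le\lambda$, and center both parts. The bounded part contributes $o(n)$ a.s., uniformly over $\mathcal O_n$, by Hoeffding's inequality. By the strong law, the other part contributes at most $CnE(|\eta_1|^2;|\eta_1|>\lambda)+o(n)$. Letting $\lambda\to\infty$ proves (4.2). ∎

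**Lemma 4.4** *Let $\{e_i\}$ satisfy* (A$_1$). *Let the $\zeta_i$ be i.i.d. with mean $0$ and variance $1$, independent of $\{e_i\}$. Let $c\le a_{ni}\le C$ be nonrandom, and suppose that either $a_{ni}=a_i$ or $\sum_{i<n}|a_{n,i+1}-a_{ni}|\le C$. Then, with $H_n=\sum_{i\le n}a_{ni}^2$,*
$$\limsup_{n\to\infty}\,(2H_n\log\log n)^{-1/2}\sum_{i\le n}a_{ni}\zeta_ie_i=1\quad a.s.$$

**Proof** We follow Strassen's method [18]. Put $\ell_n=(2n\log\log n)^{1/2}$. His theorem states that, for a Brownian motion $W$, the functions $W(n\,\cdot)/\ell_n$ are a.s. relatively compact in $C[0,1]$, with limit set
$$\mathcal K=\Big\{\phi\text{ absolutely continuous}:\ \phi(0)=0,\ \int_0^1\phi'^2\le1\Big\}.$$

Suppose first that $a_{ni}=a_i$. By Skorokhod embedding we may assume $\zeta_i=W_i(\vartheta_i)$, where the pairs $(W_i,\vartheta_i)$ of Brownian motions and stopping times are i.i.d., independent of $\{e_i\}$, and $E\vartheta_i=1$. Put $T_n=\sum_{i\le n}a_i^2e_i^2\vartheta_i$.

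For either sign, the variables $Z_i=a_i^2(e_i^\pm)^2\vartheta_i$ are NA. Since $P(e_i^2>x)\le Kx^{-p/2}$, their tails are dominated by the tail of one integrable variable. Therefore
$$\sum P(Z_i>i)<\infty,\qquad \sum i^{-2}E\min(Z_i,i)^2<\infty,\qquad E(Z_i-i)_+\to0.$$
A series of centered NA variables with summable variances converges a.s. [19]. Kronecker's lemma thus gives $T_n=H_n+o(n)$ a.s.

Given $\{e_i\}$, concatenate the stopped paths $W_i$ after Brownian scaling by $a_ie_i$. This produces a Brownian motion $W$ with $\sum_{i\le n}a_i\zeta_ie_i=W(T_n)$. The equicontinuity in Strassen's theorem gives
$$\sum_{i\le n}a_i\zeta_ie_i=W(H_n)+o(\ell_n)\quad a.s.\tag{4.3}$$
Since $H_n\asymp n$ has bounded increments, the LIL for $W$ finishes this case.

In the second case, summation by parts gives, for $x_0=0$ and $n'\le n$,
$$\Big|\sum_{i\le n'}a_{ni}(x_i-x_{i-1})\Big|\le C\max_{i\le n'}|x_i|.\tag{4.4}$$
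By (4.3) with $a_i=1$, it suffices to treat $G_n=\sum_{i\le n}a_{ni}(W(i)-W(i-1))$. Approximate $W(n\,\cdot)/\ell_n$ uniformly by elements of $\mathcal K$. Then (4.4) and the Cauchy–Schwarz inequality give $G_n\le\ell_n(H_n/n)^{1/2}+o(\ell_n)$, which is the upper bound.

For the lower bound let $n_j=\lambda^j$, with $\lambda$ a large integer. The parts of $G_{n_j}$ with $i>n_{j-1}$ are independent Gaussian variables of variance at least $(1-C/\lambda)H_{n_j}$. By the second Borel–Cantelli lemma, their normalized upper limit is at least $(1-C/\lambda)^{1/2}$. By (4.4), the omitted parts change it by at most $C\lambda^{-1/2}$. Let $\lambda\to\infty$. ∎

For the next lemma let $(m,q)$ be $(m_1,2)$ or $(m_2,p)$, and put
$$N=n2^{-m},\qquad \kappa=N/\log n,\qquad \tau=\kappa^{1/q}.$$
Note that $n^c\le N\le n^{1-c}$. Let $\widehat z=(\widehat z_i(\kappa,q))$, and let $z$ be the same vector with $\beta$ in place of $\widehat\beta_n$. Set
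$$\mu=Ez,\qquad \xi=z-\mu,\qquad \Delta=\widehat z-z.$$
Call a nonrandom vector $w$ *admissible* if $\sum|w_i|\le C$ and $\max|w_i|\le C/N$. Write $\|x\|_w^2=\sum|w_i|x_i^2$.

**Lemma 4.5** *Assume* (A$_1$)–(A$_2$), *and let $w$ be admissible.*

(I) *The $\xi_i$ are NA, $|\xi_i|\le2\tau$, $E|\xi_i|^q\le C$, and*
$$|\mu_i-g(t_i)|\le C\tau^{1-q},\qquad |E\xi_i^2-h(u_i)|\le C\tau^{2-q}.$$

(II) *W.h.p., $\|z\|_w\le C$ and $\|\Delta\|_w\le C|\widehat\beta_n-\beta|$.*

(III) *If $q=p$, then w.h.p.*
$$\|P_j\xi\|_w^2\le\begin{cases}C2^{-j},&2^j\le N/\log^2n,\\ C2^{-j}\log n,&N/\log^2n<2^j\le n.\end{cases}$$

**Proof** (I) We have $z_i=\iota_i[Z_i]_\tau$, where $Z_i=g(t_i)+\varepsilon_i$ and $\iota_i=\mathbf 1\{|X_i|^2\le\kappa\}$. The $\iota_i$ are independent, and independent of $\{Z_i\}$, so the $z_i$ are NA. The bounds follow from $E|Z_i|^q\le C$, from $P(\iota_i=0)\le C\tau^{-q}$, and from $E(|Z_i|^l;|Z_i|>\tau)\le C\tau^{l-q}$ for $l=1,2$.

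(II) Each of the families $(z_i^+)^2$, $(z_i^-)^2$ and $\iota_i|X_i|^2$ is NA, takes values in $[0,\kappa]$ and has bounded means. Since $\kappa|w_i|\le C/\log n$, Lemma 4.1(II) bounds their $|w|$-weighted sums by $C$ w.h.p. Now use $|\Delta_i|\le\iota_i|X_i||\widehat\beta_n-\beta|$.

(III) Let $\bar\xi_\nu$ be the average of $\xi$ over the $\nu$th block of level $j$, and let $W_\nu$ be the sum of $|w_i|$ over that block. Then $\|P_j\xi\|_w^2=\sum W_\nu\bar\xi_\nu^2$ and $W_\nu\le C2^j/N$. The $\bar\xi_\nu$ are NA, with $E\bar\xi_\nu^2\le C2^{-j}$. By Lemma 4.1(I), w.h.p.
$$\max_\nu\bar\xi_\nu^2\le\Theta:=C(2^{-j}\log n+4^{-j}\tau^2\log^2n).$$
As $p>2$, we have $\tau^2\log^3n\le N$. This settles the second case.

In the first case, apply Lemma 4.1(II) to $W_\nu\min\{(\bar\xi_\nu^\pm)^2,\Theta\}$ for each sign. W.h.p.,
$$\|P_j\xi\|_w^2\le C2^{-j}+C\frac{2^j\Theta\log n}N\le C2^{-j}+C\frac{\log^2n}N+C2^{-j}\frac{\tau^2\log^3n}N\le C2^{-j}.\qquad∎$$

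The NA property in the last lemma belongs to the theory of exchangeable binary variables in Pemantle [20]. We include a direct proof.

**Lemma 4.6** *Let $\zeta_1,\dots,\zeta_k$ be independent symmetric signs, with $k$ odd. Conditionally on $\sum\zeta_i>0$, they are NA, with a common mean $\delta>0$ satisfying $1/(3k)\le\delta^2\le1/k$.*

**Proof** Let $F,G$ be increasing functions of two complementary groups of coordinates, whose sums are $U,U'$. Given $(U,U')$, the groups are independent, and each is uniform among the sign vectors with its sum. The conditional means $F_0(U)$ and $G_0(U')$ are increasing, as one sees by changing a uniformly chosen minus sign into a plus sign.

Under the conditioning, the law of $U'$ given $U=x$ is its original law restricted to $(-x,\infty)$. This law decreases stochastically in $x$. Hence
$$\operatorname{Cov}(F,G)=\operatorname{Cov}\big(F_0(U),E[G_0(U')\mid U]\big)\le0.$$
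Finally, $k\delta=E|Z|$ for the unconditioned sum $Z$. Since $EZ^2=k$ and $EZ^4\le3k^2$, Hölder's inequality gives $k/3\le(E|Z|)^2\le k$. ∎

**Proof of Theorem 3.1** By (4.2),
$$\widehat\beta_n-\beta=(V^{-1}+o(1))\,n^{-1}U_n(I)\quad a.s.,$$
so (4.1) gives the first assertion. If $b\gamma>1/4$, then $U_n(I)=\sum\sigma_i\eta_ie_i+o(\sqrt n)$ a.s.

Under (i) or (ii), the numbers $a_{ni}=\sigma_i$ satisfy the conditions of Lemma 4.4. Applying it to the normalized coordinates of $\pm\eta_i$ gives $U_n(I)=O(\ell_n)$, so the $o(1)$ above is negligible. For $a\ne0$, applying it to $\zeta_i=a^{\mathrm T}V^{-1}\eta_i/(a^{\mathrm T}V^{-1}a)^{1/2}$ gives (3.1). ∎

**Proof of Theorem 3.2** By (A$_4$) and the clipping, the estimators (2.3)–(2.5) are Lipschitz with constant $Cn^3$. It therefore suffices, here and in the next proof, to obtain bounds w.h.p. at each point of a grid of mesh $n^{-4}$.

Take $(m,q)=(m_1,2)$, so that $\tau^{-1}=\kappa^{-1/2}\asymp2^{-ms}\asymp\varphi_n$. The vector $w_i=\int_{A_i}E_m(t,x)\,dx$ is admissible. Taylor's formula and (A$_3$)–(A$_4$) give
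$$\Big|\sum w_ig(t_i)-g(t)\Big|\le C(2^{-ms}+n^{-\min(s,1)})\le C\varphi_n.\tag{4.5}$$
Now $\widehat g_n(t)=\sum w_i(\mu_i+\xi_i+\Delta_i)$. By Lemmas 4.1(I) and 4.5, w.h.p.,
$$|\widehat g_n(t)-g(t)|\le C\big(\varphi_n+\tau^{-1}+\kappa^{-1/2}+\tau/\kappa+|\widehat\beta_n-\beta|\big)\le C(\varphi_n+|\widehat\beta_n-\beta|).\tag{4.6}$$
By (A$_5$), $\delta_n=o(\varphi_n)$. Theorem 3.1 and the Borel–Cantelli lemma complete the proof. ∎

**Proof of Theorem 3.3** Take $(m,q)=(m_2,p)$. Then $\tau^{2-p}=\kappa^{-\theta}\asymp2^{-mr}\asymp\rho_n$ and $\kappa^{-1/2}\le C\rho_n$. The choice of $J$ gives
$$2^J\le\min(\sqrt n,\ N/\log^2n),\qquad 4^J\le CN\log n\le n^{1-c},\tag{4.7}$$
$$(2^J/n)^{2\gamma}\le C2^{-J},\qquad 2^{-J}\le C(\chi_n+\rho_n/\log n).\tag{4.8}$$
For the first part of (4.8), use $2^J\le Cn^{2s/(2s+1)}$ if $s\le1$, and $2^J\le\sqrt n$ if $s>1$.

Fix $u$ and let $w_i^0=\int_{B_i}E_m(u,x)\,dx$. We treat the two estimators together, with the following notation.

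- For $\widehat h_n$, let $w=P_Jw^0$, $\Lambda=\{(j,l):0\le j,l<J\}$ and $\lambda=1$.
- For $\check h_n$, let $w=w^0$, $\Lambda=\{(j,l):j,l\ge0,\ j+l<2J\}$ and $\lambda=\log n$.

In both cases $w$ is admissible. The estimator at $u$ equals $\mathcal Q(\widehat z,\widehat z)$, where $\mathcal Q$ is the symmetric bilinear form
$$\mathcal Q(x,x')=\sum_iw_i\sum_{(j,l)\in\Lambda}(D_jx)_i(D_lx')_i.$$

As in (4.5), $|\sum w_i^0h(u_i)-h(u)|\le C\rho_n$. For an ordered design, replacing $w^0$ by $P_Jw^0$ changes this sum by at most $C(2^J/n)^{\min(r,1)}$. By (4.7), this is at most $C2^{-mr}$ if $r\le1$, and at most $Cn^{-1/2}$ if $r>1$. So in both cases
$$\Big|\sum w_ih(u_i)-h(u)\Big|\le C\rho_n.\tag{4.9}$$

*Step 1: the effect of estimating $\beta$.* Jensen's inequality gives $\|P_jx\|_w\le\|x\|_{P_j|w|}$, and $P_j|w|$ is admissible. By Lemma 4.5(II) and the Cauchy–Schwarz inequality, w.h.p.,
$$|\mathcal Q(\widehat z,\widehat z)-\mathcal Q(z,z)|=|\mathcal Q(\Delta,2z+\Delta)|\le C(|\widehat\beta_n-\beta|+|\widehat\beta_n-\beta|^2)\log^2n.$$
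It remains to study $\mathcal Q(z,z)=\mathcal Q(\mu,\mu)+2\mathcal Q(\mu,\xi)+\mathcal Q(\xi,\xi)$.

*Step 2: the terms containing $\mu$.* By Lemma 4.5(I),
$$\|D_j\mu\|_\infty\le C(2^j/n)^\gamma+C\tau^{1-p}\le Cn^{-c}\qquad(j<2J).$$
Summing the first bound over $\Lambda$ and using (4.8), we get
$$|\mathcal Q(\mu,\mu)|\le C\lambda(2^J/n)^{2\gamma}+CJ^2\tau^{1-p}\le C(\lambda2^{-J}+\rho_n).$$
Next, $\mathcal Q(\mu,\xi)=a^{\mathrm T}\xi$ with $a=\sum_\Lambda D_l(w\,D_j\mu)$. Each $D_l$ has norm at most $2$ on $\ell^2$ and on $\ell^\infty$, and $J^2n^{-c}\to0$. Hence $\sum a_i^2\le C/N$ and $\max|a_i|\le C/N$. By Lemma 4.1(I), w.h.p.,
$$|\mathcal Q(\mu,\xi)|\le C(\kappa^{-1/2}+\tau/\kappa)\le C\rho_n.$$

*Step 3: the sum of squares.* The families $(\xi_i^+)^2$ and $(\xi_i^-)^2$ are NA, are bounded by $4\tau^2$, and have second moments at most $C\tau^{4-p}$. By Lemma 4.1(I), w.h.p.,
$$\Big|\sum w_i(\xi_i^2-E\xi_i^2)\Big|\le C\big((\tau^{4-p}/\kappa)^{1/2}+\tau^2/\kappa\big)\le C\rho_n.$$
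With Lemma 4.5(I) and (4.9), this gives $|\sum w_i\xi_i^2-h(u)|\le C\rho_n$ w.h.p.

*Step 4: the remaining quadratic terms.* We claim that, w.h.p.,
$$\Big|\mathcal Q(\xi,\xi)-\sum w_i\xi_i^2\Big|\le C\lambda2^{-J}.\tag{4.10}$$
For $\widehat h_n$, the vector $w$ is constant on blocks of level $J$. The difference in (4.10) is then exactly $-\sum w_i(P_J\xi)_i^2$, and Lemma 4.5(III) applies.

For $\check h_n$, telescoping first in $l$ and then in $j$ gives
$$\sum_{j+l<2J}D_j\xi\,D_l\xi=\xi^2-\xi\,P_{2J}\xi-\sum_{j=0}^{2J-1}(P_j\xi-P_{j+1}\xi)\,P_{2J-j}\xi.$$
So the left side of (4.10) is bounded by a sum of $4J+1$ products $\|P_j\xi\|_w\|P_l\xi\|_w$, with $j,l\le2J$ and $j+l\in\{2J,2J+1\}$.

In each product the smaller index is at most $J$, so it falls under the first case of Lemma 4.5(III). By (4.7), only $O(\log\log n)$ levels fall under the second case, and each level occurs in boundedly many products. The sum is therefore at most
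$$C2^{-J}\big(J+\sqrt{\log n}\,\log\log n\big)\le C2^{-J}\log n$$
w.h.p., which proves (4.10).

Combining the four steps with (4.8), we obtain, w.h.p.,
$$|\mathcal Q(\widehat z,\widehat z)-h(u)|\le C(\rho_n+\lambda\chi_n)+C(|\widehat\beta_n-\beta|+|\widehat\beta_n-\beta|^2)\log^2n.\tag{4.11}$$
By (A$_5$), $\delta_n\log^2n=o(\rho_n+\chi_n)$. Theorem 3.1 and the Borel–Cantelli lemma complete the proof. ∎

**Proof of Theorem 3.4** For $\widetilde\beta_n$, repeat the proof of Theorem 3.1 with $\Omega=\Sigma^{-1}$ and $a_{ni}=1/\sigma_i$.

For $\overline\beta_n$, let $\Pi_\nu=\operatorname{diag}(\mathbf 1\{u_i^*=\nu/M\})$. Then
$$\widehat\Sigma^{-1}-\Sigma^{-1}=\sum_{\nu=0}^M\Big(\frac1{\check h_n(\nu/M)}-\frac1{h(\nu/M)}\Big)\Pi_\nu+M^{-\min(r,1)}\Omega_0,$$
where $\Omega_0$ is nonrandom and diagonal, with bounded entries. By Theorem 3.3, the coefficients of the $\Pi_\nu$ are uniformly $O(n^{-c})$ a.s. The map $U_n$ is linear, and Lemma 4.3 applies to $\{\Omega_0,\Pi_0,\dots,\Pi_M\}$. Thus a.s.
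$$U_n(\widehat\Sigma^{-1})-U_n(\Sigma^{-1})=O\big((Mn^{-c}+M^{-\min(r,1)})\,n\delta_n\big)=o(n\delta_n/\log^2n).$$
This is $o(\sqrt n)$ when $b\gamma>1/4$. Also $\widetilde X^{\mathrm T}(\widehat\Sigma^{-1}-\Sigma^{-1})\widetilde X=o(n)$, because $\widetilde X^{\mathrm T}\widetilde X=O(n)$. Both conclusions for $\widetilde\beta_n$ therefore pass to $\overline\beta_n$.

Finally, (4.6) and (4.11) hold with any estimator in place of $\widehat\beta_n$, since the events used to prove them do not involve it. ∎

**Proof of Theorem 3.5** The moment bounds in the proof of Lemma 4.3 are uniform over $\mathcal P$, and the law of $\eta_1$ is fixed. So $\widehat\beta_n-\beta=O_P(\delta_n)$ uniformly over $\mathcal P$. The upper bounds follow from (4.6) and (4.11).

For the lower bounds take $\beta=0$ and $f=0$. Then $X$ has a fixed law and is independent of $Y$, so it can be ignored.

*The rates $\varphi_n$ and $\rho_n$.* We use the following consequence of [21, Theorem 2.5]. Suppose that $L+1$ hypotheses, with $L\to\infty$, have parameters at mutual distance at least $\epsilon_n$. If their Kullback divergences with respect to hypothesis $0$ are at most $(\log L)/10$, then $\epsilon_n$ is a lower rate.

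Fix a smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi(1/2)=1$. Put $\phi_0=0$ and $\phi_\nu(x)=\phi(Lx-\nu+1)$ for $1\le\nu\le L$.

For $g$ we use the classical construction. Take independent $N(0,1)$ errors, $h=1$, $L=\lceil\varphi_n^{-1/s}\rceil$ and $g_\nu=c\varphi_n\phi_\nu$. The divergences are at most $Cc^2n\varphi_n^2/L\le Cc^2\log n$. For small $c$, the hypotheses lie in $\mathcal P$ and the criterion applies.

For $h$, take $g=0$, $L=\lceil\rho_n^{-1/r}\rceil$ and $\alpha=c\rho_n^{1/\theta}$. Under hypothesis $\nu$, let the $y_i$ be independent and symmetric, with $|y_i|=\alpha^{-1/p}$ with probability $\alpha(1+\phi_\nu(u_i))$, and $|y_i|=1$ otherwise. The variance function is
$$h_\nu=1+(\alpha^\theta-\alpha)(1+\phi_\nu),\qquad \alpha^\theta-\alpha\sim c^\theta\rho_n.$$
It belongs to $\mathcal H^r(K)$ for small $c$, and $E|e_i|^p\le E|y_i|^p\le3$. Bound each coordinate's Kullback divergence by its chi-square divergence. The total is at most $Cn\alpha/L\le Cc\log n$, so $\rho_n$ is a lower rate.

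*The rate $\chi_n$.* If $s>1/2$, then $\chi_n\le\rho_n$, so let $s\le1/2$. As in [6], we hide a change of variance in a random mean. Negative association allows us to do this exactly, and on long blocks.

Let $\ell=\lceil C_0n^{2s/(2s+1)}\rceil$ and $k=2\ell-1$. Put
$$\psi(x)=\cos(\pi x/2)\mathbf 1\{|x|\le1\},\qquad \psi_\nu(t)=\psi(nt/\ell-\nu),\qquad 0\le\nu\le\lceil n/\ell\rceil.$$
At each $t\in[0,1]$ at most two of these functions are nonzero, and $\sum_\nu\psi_\nu^2(t)=1$. Take independent symmetric signs $\zeta_{\nu i}$, where for each $\nu$ the index $i$ runs over the $k$ integers with $|i-\nu\ell|<\ell$. Define
$$y_i=\sum_\nu\psi_\nu(t_i)\zeta_{\nu i}\quad(1\le i\le n),\qquad a_\nu=\operatorname{sign}\sum_i\zeta_{\nu i}.$$
Unconditionally, the $y_i$ are independent, with mean $0$, variance $1$ and $|y_i|\le\sqrt2$. Their law $\mathbb P_0$ belongs to the model, with $g=0$ and $h=1$.

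Let $\mathbb P_a$ be their law given $a=(a_\nu)$. Under this conditioning the groups $(\zeta_{\nu i})_i$ remain independent. By Lemma 4.6, each group is NA, with means $a_\nu\delta$. The $y_i$ are increasing functions of disjoint sets of these signs, so they are NA. Their means and variances are
$$g_a(t_i)=\delta\sum_\nu a_\nu\psi_\nu(t_i),\qquad \sum_\nu\psi_\nu^2(t_i)(1-\delta^2)=1-\delta^2.$$
Moreover,
$$|g_a(t)-g_a(t')|\le C\delta\min(1,n|t-t'|/\ell)\le Cn^s\ell^{-s-1/2}|t-t'|^s,$$
so $g_a\in\mathcal H^s(K)$ if $C_0$ is large. For large $n$ the standardized errors are bounded by $2$, so $E|e_i|^p\le4$. Thus every $\mathbb P_a$ belongs to the model, with $h=1-\delta^2$. (Continue the errors beyond index $n$ by independent signs.)

Now $\mathbb P_0$ is the average of the $\mathbb P_a$. For any estimator $T_n$, consider the event $\{\|T_n-1\|_\infty<\delta^2/2\}$. Either its $\mathbb P_0$-probability is at most $1/2$, or its $\mathbb P_a$-probability is at least $1/2$ for some $a$. In both cases, under some law in the model, $T_n$ errs by at least $\delta^2/2$ with probability at least $1/2$. Since $\delta^2\ge1/(3k)\ge c\chi_n$, the proof is complete. ∎

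**Proof of Theorem 3.6** In each part we construct two priors that give the data the same law and put mass $1-o(1)$ on $\mathcal P$. The target parameter is constant under each prior. By the preceding argument, the distance between its two values is a lower rate.

(i) Let $a_0,\dots,a_n$ be independent $N(0,1)$ variables, and let $\delta=cn^{-s}/\sqrt{\log n}$. Let $f$ interpolate linearly the values $f(i/n)=\delta a_i$. For small $c$, we have $f\in\mathcal H^s(K)$ on the event $\max|a_i|\le2\sqrt{\log n}$, whose probability tends to one. Take independent $N(0,1)$ errors, $h=1$, and
$$g=\pm f,\qquad \beta=\mp\frac{\delta^2}{1+\delta^2}.$$
For either sign, the pairs $(X_i,y_i)$ are i.i.d. centered Gaussian vectors with uncorrelated coordinates. Their variances do not depend on the sign. The two values of $\beta$ differ by an amount of order $n^{-2s}/\log n$.

(ii) Take $\beta=0$ and $f=0$. Let $k=(n^{2s}\log n)^{1/(2s+1)}$ and $L=\lfloor\epsilon\log_2n\rfloor$, with $\epsilon>0$ small. Choose an integer $q\asymp n2^{-L}/k$ coprime to $n$. This is possible because, for $x\ge n^c$, the interval $[x,2x]$ contains more than $\log_2n$ primes. Let $u_i$ be the fractional part of $qi/n$. These points are a rearrangement of $0,1/n,\dots,(n-1)/n$, so (A$_3$) holds.

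With $\phi$ as above, put, for $1\le j<2L$ and $0\le\nu<q$,
$$\psi_j(x)=\phi\big(\tfrac12+2^j(x-\tfrac12)\big),\qquad \psi_{j\nu}(t)=\psi_j(qt-\nu),\qquad \lambda_j=\frac{c\,(q2^j)^{-s}}{\sqrt{\log n}}.$$
Write $j'=2L-j$. Then $\lambda_j\lambda_{j'}=\lambda_L^2\asymp c^2/k$. For independent $N(0,1)$ variables $a_{j\nu}$, define
$$g_\pm=\sum_\nu\sum_{j=1}^La_{j\nu}(\lambda_j\psi_{j\nu}\pm\lambda_{j'}\psi_{j'\nu}).$$
With probability tending to one, $\max|a_{j\nu}|\le2\sqrt{\log n}$. On that event $\|g_\pm\|_\infty\le Cc$ and
$$|g_\pm(t)-g_\pm(t')|\le Cc\sum_j(q2^j)^{-s}\min(1,q2^j|t-t'|)\le Cc|t-t'|^s.$$
So $g_\pm\in\mathcal H^s(K)$ for small $c$.

Regard $\psi_{j\nu}$ as the vector of its values at the $t_i$. The covariance matrices of $(g_\pm(t_i))$ are $G\pm\Gamma$, where $G$ does not depend on the sign and
$$\Gamma=\lambda_L^2\sum_\nu\sum_{j=1}^L(\psi_{j\nu}\psi_{j'\nu}^{\mathrm T}+\psi_{j'\nu}\psi_{j\nu}^{\mathrm T}).$$
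The entries of $\Gamma$ are nonnegative.

To bound its operator norm, put $n_j=k2^{L-j}$, which is at least $1$ for small $\epsilon$. The vector $\psi_{j\nu}$ has at most $Cn_j$ nonzero entries. Hence the vectors $v_{j\nu}=n_j^{-1/2}\psi_{j\nu}$ satisfy $0\le v_{j\nu}^{\mathrm T}v_{l\nu}\le C2^{-|j-l|/2}$, and they are orthogonal for different $\nu$. Their Gram matrix has bounded row sums, so $\sum_{j,\nu}(x^{\mathrm T}v_{j\nu})^2\le C|x|^2$ for all $x$. As $n_jn_{j'}=k^2$, we get $\|\Gamma\|\le C\lambda_L^2k\le Cc^2\le1/4$ for small $c$.

Pair $g_-$ with the noise $\varepsilon\sim N(0,I)$, and $g_+$ with $\varepsilon\sim N(0,I-2\Gamma)$. Both noise vectors are NA, and under both priors $Y\sim N(0,I+G-\Gamma)$. The variance functions are
$$h_-=1,\qquad h_+=1-4\lambda_L^2\sum_{j=1}^L\psi_j\psi_{j'}.$$
The Hölder norm of order $r$ of $h_+-1$ is at most $CL4^{Lr}/k$, which tends to zero for small $\epsilon$. So $h_+$ satisfies (A$_2$). Finally,
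$$h_-(\tfrac12)-h_+(\tfrac12)=4L\lambda_L^2\asymp\frac{\log n}k=\chi_n(\log n)^{2s/(2s+1)}.\qquad∎$$
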